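# A maximal inequality for continuous martingales in their intrinsic metric and M-estimation under adaptive design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supremum of an arbitrary countable family of continuous local martingales is bounded in terms of the random geometry given by its own brackets, with no deterministic metric on the index set. The bound is the sum of the Kolmogorov widths. Consequently, Dudley's entropy bound holds for the random metric if $\sqrt{\log N}$ is replaced by $N$ or, for convex families, by $(\log N)^{3/2}$. None of these three bounds can be improved in order. A local version gives the rate of convergence of the maximum likelihood estimator in terms of the entropy of an observed adaptive design. This rate is slower than the classical one, and it is attained.

*AMS subject classifications:* 60G44, 60E15, 41A46, 62G20.

*Keywords and phrases.* Martingale, quadratic modulus, random entropy, Kolmogorov width, rate of convergence.

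## 1 Introduction and preliminaries

Let $X=\{X^\psi:\psi\in\Psi\}$ be a countable family of continuous local martingales starting from zero, and let $\tau$ be a finite stopping time. The family induces on $\Psi$ the random pseudo-metric
$$\rho_\tau(\psi,\phi)=\langle X^\psi-X^\phi\rangle_\tau^{1/2},$$
which we call *intrinsic*. If $\tau$ and the brackets are deterministic, the family is Gaussian and is controlled by the entropy integral of Dudley (1967). Nishiyama (1997, Theorem 2.3) extended that bound to random brackets by introducing a second, deterministic metric $\rho$. The entropy is computed for $\rho$, and the bound holds on the event where the *quadratic modulus* $\sup\rho_\tau/\rho$ is below a given constant. This paper asks what remains when $\rho$ is discarded and only the size of the random space $(\Psi,\rho_\tau)$ is known.

To state the answer, represent this space as a set $K_\tau=\{x^\psi_\tau:\psi\in\Psi\}$ in a Hilbert space, with inner products $\langle X^\psi,X^\phi\rangle_\tau$. For a subset $K$ of a Hilbert space, let $N(K;\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ covering $K$, and let $\mathrm{co}\,K$ be the convex hull of $K\cup\{0\}$. The Kolmogorov widths of $K$ and their sum are
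$$d_k(K)=\inf_{\dim L\le k}\ \sup_{x\in K}\mathrm{dist}(x,L),\qquad \Lambda(K)=\sum_{k\ge0}d_k(K),$$
where $L$ runs over linear subspaces. In particular, $d_0(K)=\sup_{x\in K}\|x\|$.

**Theorem 1.1** (i) *There is a universal constant $C$ such that*
$$E\sup_{t\le\tau}\sup_{\psi\in\Psi}|X_t^\psi|\le C\,E\Lambda(K_\tau).$$

(ii) *For every bounded set $K$,*
$$\Lambda(K)\le\int_0^{d_0(K)}N(K;\varepsilon)\,d\varepsilon,\qquad \Lambda(K)\le12\int_0^{d_0(K)}\{\log N(\mathrm{co}\,K;\varepsilon)\}^{3/2}d\varepsilon .$$

(iii) *There are a family $X$ and a constant $C'$ such that $\sup_\psi X_1^\psi=\infty$ almost surely, although for all $k\ge0$ and $\varepsilon\in(0,1]$*
$$d_k(K_1)\le\frac{C'}{k+1},\qquad N(K_1;\varepsilon)\le\frac{C'}{\varepsilon},\qquad \log N(\mathrm{co}\,K_1;\varepsilon)\le C'\varepsilon^{-2/3}.$$

Thus an intrinsic box dimension below one guarantees boundedness, and dimension one does not. For convex families, the critical entropy exponent is $2/3$, against $2$ in the Gaussian case. Part (i) comes from our main result, Theorem 2.3, which is local, uniform in time, and has exponential tails.

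Let us compare this with earlier work. The quadratic modulus was carried over to martingales with jumps by Nishiyama (2000), and combined with majorizing measures by Van der Vaart and Van Zanten (2005). Cox and Van Winden (2024) gave sharp moment bounds for suprema and Hölder norms of stochastic integrals. In these results a metric, a system of partitions or an enumeration of $\Psi$ is fixed in advance. The sequential complexities of Rakhlin, Sridharan and Tewari (2015) and Block, Dagan and Rakhlin (2021) use predictable covers, and so depend on the whole tree of possible paths. Our bounds depend only on the path that occurs.

The self-normalized inequalities in de la Peña, Lai and Shao (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011) involve the observed log-determinant, relative to an ellipsoid chosen beforehand. Chen, Qian, Rakhlin and Zhivotovskiy (2026) showed that this regularization cannot simply be dropped in dimension two or more. In Lemma 2.5 below, the ellipsoid may be chosen after the path is seen. Finally, Burkholder–Davis–Gundy inequalities in terms of the Gaussian width of $K_\tau$ are known in UMD spaces (Yaroslavtsev (2020)) and, one-sidedly, in spaces with a decoupling property (Cox and Veraar (2011)). By Theorem 1.1 (iii), no such inequality holds for a general supremum.

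The present inequality does not contain Nishiyama's, which is much stronger when a good deterministic metric exists. Such a metric may fail to exist in very simple cases. If $X^\psi=e_\psi W$, $\psi\in\mathbb N$, where $W$ is a Wiener process and the $e_\psi$ are independent symmetric signs known at time zero, then $K_1$ has two points, while every totally bounded metric has infinite quadratic modulus.

The proof uses no chaining. We smooth a penalized maximum by a Gaussian vector whose covariance is the running bracket. Gaussian smoothing of a maximum is a known device in online learning (Abernethy, Lee, Sinha and Tewari (2014)), and the telescoping of log-determinants goes back at least to Lai and Wei (1982). The point here is that a single potential has its drift dominated by the log-determinants of all enclosing ellipsoids at once.

Section 2 contains the inequality and proves parts (i) and (ii) of Theorem 1.1. Section 3 applies it to M-estimation. Section 4 gives the examples showing sharpness, including part (iii). A geometric lemma is proved in the Appendix.

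We use the following notation. A prime denotes transposition, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $h\bullet W=\int_0^1h_t\,dW_t$. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 2 Maximal inequality for the intrinsic metric

Let $X=\{X^\psi:\psi\in\Psi\}$ be a countable family of continuous local martingales with $X_0^\psi=0$, defined on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$. Outside one negligible set, the kernel $Q_t(\psi,\phi)=\langle X^\psi,X^\phi\rangle_t$ is continuous in $t$ and has positive semidefinite increments.

**Definition 2.1** *The intrinsic set of $X$ at time $t$ is a set $K_t=\{x_t^\psi:\psi\in\Psi\}$ in a real Hilbert space with Gram matrix $Q_t$.*

**Definition 2.2** *For $r>0$, put*
$$\ell_r(b)=\int_0^b\Big(1\wedge\frac r\varepsilon\Big)d\varepsilon=\begin{cases}b,&b\le r,\\ r\{1+\log(b/r)\},&b>r.\end{cases}$$
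*The truncated width sum of a set $K$ is $J(K;r)=\sum_{k\ge0}\ell_r(d_k(K))$.*

*Remark.* The widths of $K_t$ depend only on $Q_t$. They are measurable, because they are continuous in the Gram matrix for a finite set, and $d_k(F_n)\uparrow d_k(K)$ when finite sets $F_n$ increase to $K$. To see the latter, take weak limits of orthonormal bases of nearly optimal subspaces for $F_n$.

Widths do not increase under passage to a subset or under a linear contraction. Hence they are monotone in the Gram matrix, and $J(K_t;r)$ is increasing in both $t$ and $r$. Clearly $J(K;r)\le\Lambda(K)$. Since $d_k(K-K)\le2d_k(K)$, we have
$$J(K-K;2r)\le2J(K;r).\tag{1}$$
Writing $J(K;r)=\int_0^\infty\#\{k:d_k(K)>\varepsilon\}(1\wedge r/\varepsilon)\,d\varepsilon$, we also obtain, for $\alpha>1$,
$$d_k(K)\le A(k+1)^{-\alpha}\ \ \forall k\quad\Longrightarrow\quad J(K;r)\le\frac{\alpha^2}{\alpha-1}A^{1/\alpha}r^{1-1/\alpha}.\tag{2}$$

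**Theorem 2.3** *There is a universal constant $C_0\ge1$ such that, for every $r,x>0$, it holds with probability at least $1-e^{-x}$ that*
$$|X_t^\psi|\le\frac{\langle X^\psi\rangle_t}{2r}+C_0J(K_t;r)+rx\qquad\forall t\ge0,\ \forall\psi\in\Psi.\tag{3}$$

The proof needs three lemmas. Fix $r>0$, and let $B$ be the unit ball of the $\ell^1$-norm on $\mathbb R^m$. For $y\in\mathbb R^m$ and a positive definite matrix $S$, define
$$G(y,S)=\max_{f\in B}\Big\{f'y-\frac{f'Sf}{2r}\Big\},\qquad U(y,S)=E\,G(y+S^{1/2}\zeta,S),$$
where $\zeta$ is a standard normal vector. The maximum is attained at a unique point $f(y,S)$. Put $F=f(y+S^{1/2}\zeta,S)$ and $\Sigma(y,S)=EFF'$. Below, $\nabla$ acts on $y$, and $\partial_S$ is the gradient in the space of symmetric matrices with the trace inner product.

**Lemma 2.4** *The derivatives $\nabla U$, $\nabla^2U$ and $\partial_SU$ exist and are jointly continuous. They satisfy*
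$$\nabla U=EF,\qquad \partial_SU=\frac12\nabla^2U-\frac1{2r}\Sigma,\tag{4}$$
$$0\preceq\nabla^2U\preceq rS^{-1},\qquad(\nabla^2U)\,S\,(\nabla^2U)\preceq\Sigma.\tag{5}$$

*Proof.* The maximizer $f$ is continuous, by uniqueness and compactness. By the envelope theorem, $G$ is continuously differentiable, with bounded derivatives $\nabla G=f$ and $\partial_SG=-ff'/(2r)$. Write $U(y,S)=\int G(z,S)p_S(z-y)\,dz$, where $p_S$ is the $N(0,S)$ density. Differentiation under the integral and the identity $\partial_Sp_S=\frac12\nabla^2p_S$ give the regularity, (4), and
$$\nabla^2U=E[F\zeta']\,S^{-1/2}.$$
The coordinates of $\zeta$ are orthonormal in $L^2$. Hence Bessel's inequality gives, for every $v\in\mathbb R^m$,
$$v'(\nabla^2U)S(\nabla^2U)v=\sum_i\{E(v'F)\zeta_i\}^2\le E(v'F)^2=v'\Sigma v .$$
Finally, $G$ is convex in $y$, and so is
$$\frac r2\,y'S^{-1}y-G(y,S)=\frac1{2r}\min_{f\in B}(f-rS^{-1}y)'S(f-rS^{-1}y).$$
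Gaussian averaging preserves both convexity properties, so $0\preceq\nabla^2U\preceq rS^{-1}$. □

For a finite set $K\subset\mathbb R^m$ and $s>0$, define
$$H(K;s)=\inf\{\log\det(I+s^{-2}A):\ zz'\preceq A\ \ \forall z\in K\}.$$
The infimum runs over all centered ellipsoids containing $K$.

**Lemma 2.5** *Let $\Psi=\{1,\dots,m\}$, and let $K_t$ be the set of columns of $Q_t^{1/2}$. For every $r,x>0$, it holds with probability at least $1-e^{-x}$ that*
$$|X_t^i|\le\frac{\langle X^i\rangle_t}{2r}+\frac4\pi\int_0^rH(K_t;s)\,ds+rx\qquad\forall t\ge0,\ \forall i .$$

*Proof.* Fix $\varepsilon>0$ and put $S_t=Q_t+\varepsilon I$. A subscript $t$ on $U$, its derivatives or $\Sigma$ means evaluation at $(X_t,S_t)$. Let $L_t=\int_0^t(\nabla U_u)'dX_u$. Itô's formula and (4) give
$$U_t=U_0+L_t+\int_0^t\mathrm{tr}(\nabla^2U_u\,dQ_u)-\frac1{2r}\int_0^t\mathrm{tr}(\Sigma_u\,dQ_u).$$
Since $(EF)(EF)'\preceq\Sigma$, it follows that
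$$U_t\le U_0+L_t-\frac{\langle L\rangle_t}{2r}+\int_0^t\mathrm{tr}(\nabla^2U_u\,dQ_u).\tag{6}$$

We bound the last integral for fixed $\omega$ and $t$. Put $T_u=S_u^{1/2}(\nabla^2U_u)S_u^{1/2}$. By (5), its eigenvalues lie in $[0,r]$. For $0<b\le r$,
$$\int_0^r\frac{b^2}{b^2+s^2}\,ds=b\arctan\frac rb\ge\frac\pi4\,b .$$
Therefore
$$\nabla^2U_u\preceq\frac4\pi\int_0^rZ_u(s)\,ds,\qquad Z_u(s)=S_u^{-1/2}\,T_u^2(T_u^2+s^2I)^{-1}S_u^{-1/2}.\tag{7}$$

Now fix $s$ as well, and let $D$ be any positive definite matrix with $e_ie_i'\preceq D$ for all the coordinate vectors $e_i$. For $f\in B$ we have $(v'f)^2\le\max_iv_i^2\le v'Dv$, so $\Sigma_u\preceq D$ for every $u$. By (5), $T_u^2\preceq S_u^{1/2}DS_u^{1/2}$. The map $Y\mapsto Y(Y+s^2I)^{-1}=I-s^2(Y+s^2I)^{-1}$ is increasing on positive semidefinite matrices. Hence
$$Z_u(s)\preceq(S_u+s^2D^{-1})^{-1}.$$
The chain rule for continuous functions of finite variation yields
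$$\begin{aligned}\int_0^t\mathrm{tr}(Z_u(s)\,dQ_u)&\le\log\det(S_t+s^2D^{-1})-\log\det(S_0+s^2D^{-1})\\&=\log\det\big(I+Q_t^{1/2}(S_0+s^2D^{-1})^{-1}Q_t^{1/2}\big)\\&\le\log\det\big(I+s^{-2}Q_t^{1/2}DQ_t^{1/2}\big).\end{aligned}\tag{8}$$
The left side does not involve $D$, so $D$ may depend on $\omega$, $t$ and $s$ in any way.

Let $A$ be admissible in the definition of $H(K_t;s)$. Let $R$ be the Moore–Penrose inverse of $Q_t^{1/2}$, and let $\Pi$ be the orthogonal projection on the kernel of $Q_t$. Since $e_i=RQ_t^{1/2}e_i+\Pi e_i$, for every $\delta>0$ we may take
$$D=(1+\delta)RAR+(1+\delta^{-1})\Pi+\delta I .$$
As $\delta\downarrow0$, the right side of (8) tends to
$$\log\det\big(I+s^{-2}(I-\Pi)A(I-\Pi)\big)\le\log\det(I+s^{-2}A).$$
Thus the left side of (8) is at most $H(K_t;s)$. By (7) and Fubini's theorem,
$$\int_0^t\mathrm{tr}(\nabla^2U_u\,dQ_u)\le\frac4\pi\int_0^rH(K_t;s)\,ds.\tag{9}$$

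It remains to treat the other terms of (6). The process $\exp\{L_t/r-\langle L\rangle_t/(2r^2)\}$ is a positive supermartingale starting from one. Hence $\sup_t\{L_t-\langle L\rangle_t/(2r)\}\le rx$ with probability at least $1-e^{-x}$. Also $U_0\le\sqrt{m\varepsilon}$. Jensen's inequality and the choice $f=\pm e_i$ give
$$U_t\ge G(X_t,S_t)\ge|X_t^i|-\frac{\langle X^i\rangle_t+\varepsilon}{2r}.$$
So the assertion holds with the additional term $\sqrt{m\varepsilon}+\varepsilon/(2r)$. Let $\varepsilon\downarrow0$. □

The third lemma is deterministic and is proved in the Appendix.

**Lemma 2.6** *For every finite $K\subset\mathbb R^m$ and every $r>0$, $\int_0^rH(K;s)\,ds\le104\,J(K;r)$.*

*Proof of Theorem 2.3.* Apply Lemmas 2.5 and 2.6 to a finite subfamily. Its intrinsic set is a subset of $K_t$. Hence, with $C_0=416/\pi$, the probability that (3) fails for some member of this subfamily is at most $e^{-x}$. Let the subfamily increase to $X$. □

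We next derive moment bounds. Put
$$\Gamma(K)=\inf_{r>0}\Big\{\frac{d_0(K)^2}{r}+J(K;r)\Big\}.$$
Both $\Gamma(K)$ and $d_0(K)$ are at most $\Lambda(K)$, so the following corollary contains Theorem 1.1 (i).

**Corollary 2.7** *Let $\tau$ be a finite stopping time.*

(i) *There is a universal constant $C$ such that for every $p\ge1$*
$$\Big\|\sup_{t\le\tau}\sup_{\psi\in\Psi}|X_t^\psi|\Big\|_{L^p}\le C\,\big\|\Gamma(K_\tau)+\sqrt p\,d_0(K_\tau)\big\|_{L^p}.$$

(ii) *Almost surely on $\{\Lambda(K_\tau)<\infty\}$, the map $\psi\mapsto(X_t^\psi)_{t\le\tau}$ is bounded and uniformly $\rho_\tau$-continuous for the supremum norm.*

*Proof.* (i) We use the good-$\lambda$ method of Burkholder (1973). By monotone convergence, we may assume that $\Psi$ is finite and that $X$ is bounded and stopped at $\tau$. Write $X^*$ for the supremum, $\sigma=d_0(K_\tau)$, and $\Xi=4C_0\Gamma(K_\tau)+\sqrt{8p}\,\sigma$.

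Fix $\lambda>0$ and put $r_j=2^{-j}\lambda/(8p)$. On $\{\Xi<\lambda,\ \sigma>0\}$ there is $j\ge0$ with $r_j/2<\sigma^2/\lambda\le r_j$. There is also $r$ with $\sigma^2/r+J(K_\tau;r)<\lambda/(4C_0)$, and necessarily $r>r_j$. Hence
$$\frac{\sigma^2}{2r_j}+C_0J(K_\tau;r_j)\le\frac{3\lambda}4 .$$
If moreover $X^*>\lambda$, then (3) fails for $r=r_j$ and $x=\lambda/(4r_j)=2^{j+1}p$. As $X^*=0$ almost surely on $\{\sigma=0\}$, we get
$$P(X^*>\lambda,\ \Xi<\lambda)\le\sum_{j\ge0}e^{-2^{j+1}p}\le2^{-p-1}.$$

Let $\nu=\inf\{t:\max_\psi|X_t^\psi|>\lambda\}$. If $P(\nu<\infty)>0$, apply this bound to the family $X_{\nu+\cdot}-X_\nu$ under $P(\cdot\mid\nu<\infty)$. Its terminal bracket is $Q_\tau-Q_\nu\preceq Q_\tau$. Thus in every case
$$P(X^*>2\lambda,\ \Xi<\lambda)\le2^{-p-1}P(X^*>\lambda).$$
Integration against $p\lambda^{p-1}d\lambda$ gives $2^{-p}E(X^*)^p\le2^{-p-1}E(X^*)^p+E\Xi^p$. Hence $\|X^*\|_{L^p}\le4\|\Xi\|_{L^p}$.

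(ii) Boundedness follows from (3). Apply (3) to the differences $X^\psi-X^\phi$ with $r=2^{1-j}$ and $x=j$. By (1) and the Borel–Cantelli lemma, almost surely for all large $j$,
$$\sup_{\rho_\tau(\psi,\phi)\le2^{-j}}\ \sup_{t\le\tau}|X_t^\psi-X_t^\phi|\le2^{-j-2}+2C_0J(K_\tau;2^{-j})+j2^{1-j}.$$
If $\Lambda(K_\tau)<\infty$, the right side tends to zero by dominated convergence. □

*Remark.* Let $Y$ be a continuous local martingale starting from zero in a separable Banach space. Suppose that $\langle y^*(Y)\rangle_\tau=\|R^*y^*\|^2$ for every functional $y^*$, where $R$ is a random operator defined on a Hilbert space. Take for $\Psi$ a countable norming subset of the dual unit ball. Then $d_k(K_\tau)$ is at most the distance from $R$ to the operators of rank at most $k$. So the upper Burkholder–Davis–Gundy inequality holds in *every* such space, with the sum of the approximation numbers of $R$ in place of its $\gamma$-radonifying norm.

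It remains to compare widths with entropy. The volume argument in the next lemma is that of Li and Siegel (2024, Lemma 2.1).

**Lemma 2.8** *If $k\ge1$ and $12\sqrt k\,\varepsilon<d_{k-1}(K)$, then $\log N(\mathrm{co}\,K;\varepsilon)\ge k$.*

*Proof.* Put $\delta=12\sqrt k\,\varepsilon$. Choose successively $x_1,\dots,x_k\in K$, each at distance more than $\delta$ from the span of its predecessors. The simplex with vertices $0,x_1,\dots,x_k$ has $k$-dimensional volume at least $\delta^k/k!\ge(\delta/k)^k$. A ball of radius $\varepsilon$ meets its span in a set of volume at most $(2\pi e/k)^{k/2}\varepsilon^k$. Hence $N(\mathrm{co}\,K;\varepsilon)\ge(12/\sqrt{2\pi e})^k\ge e^k$. □

*Proof of Theorem 1.1* (ii). Taking the span of the centers of a cover shows that $\#\{k:d_k(K)>\varepsilon\}\le N(K;\varepsilon)$. Integration gives the first inequality. Since $k^{3/2}-(k-1)^{3/2}\ge\sqrt k$, Lemma 2.8 gives
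$$\{\log N(\mathrm{co}\,K;\varepsilon)\}^{3/2}\ge\sum_{k\ge1}\sqrt k\ \mathbf 1\{12\sqrt k\,\varepsilon<d_{k-1}(K)\}.$$
Integration gives the second. □

## 3 Rate of convergence under adaptive design

For every $n$, suppose that we observe
$$dY_t^n=h_t^{n,\theta_0}dt+n^{-1/2}dW_t,\qquad t\in[0,1].$$
Here $W$ is a standard Wiener process, $\theta_0$ belongs to a countable set $\Theta$, and each $h^{n,\theta}$ is a predictable process with paths in $L^2[0,1]$. A typical case is $h_t^{n,\theta}=\theta(Z_t^n)$, where the design point $Z_t^n$ is chosen from past observations. No stationarity or stability of the design is assumed.

Consider the log-likelihood criterion and the observed distance,
$$M^n(\theta)=h^{n,\theta}\bullet Y^n-\frac12\|h^{n,\theta}\|_{L^2[0,1]}^2,\qquad \varrho_n(\theta,\vartheta)=\|h^{n,\theta}-h^{n,\vartheta}\|_{L^2[0,1]}.$$
Let $\mathcal K^n=\{h^{n,\theta}:\theta\in\Theta\}$, a random subset of $L^2[0,1]$.

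**Theorem 3.1** *For every $x>0$, it holds with probability at least $1-e^{-x}$ that, for all $\theta\in\Theta$,*
$$\varrho_n(\theta,\theta_0)^2\le4\{M^n(\theta_0)-M^n(\theta)\}+8C_0n^{-1/2}J(\mathcal K^n;n^{-1/2})+\frac{8x}n.\tag{10}$$
*Suppose further that one of the following holds for some random variables $A_n=O_P(1)$, and define $\delta_n$ accordingly.*

**(a)** *For some $\alpha>1$, $d_k(\mathcal K^n)\le A_n(k+1)^{-\alpha}$ for all $k$. Put $\delta_n=n^{-(2\alpha-1)/(4\alpha)}$.*

**(b)** *For some $V\in(0,2/3)$, $\log N(\mathrm{co}\,\mathcal K^n;\varepsilon)\le A_n\varepsilon^{-V}$ for all $\varepsilon>0$. Put $\delta_n=n^{-(1-V)/(2-V)}$.*

*Then $\varrho_n(\widehat\theta_n,\theta_0)=O_P(\delta_n)$ for any estimators satisfying $M^n(\widehat\theta_n)\ge M^n(\theta_0)-O_P(\delta_n^2)$.*

*Proof.* Put $X_t^\theta=\int_0^t(h_u^{n,\theta}-h_u^{n,\theta_0})\,dW_u$. Then
$$M^n(\theta)-M^n(\theta_0)=n^{-1/2}X_1^\theta-\frac12\varrho_n(\theta,\theta_0)^2 .$$
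The intrinsic set at time one is contained in $\mathcal K^n-\mathcal K^n$. Theorem 2.3 with $r=2n^{-1/2}$ and (1) give (10). Under (a), the middle term on the right of (10) is $O_P(n^{-1+1/(2\alpha)})$ by (2). Under (b), Lemma 2.8 gives $d_{k-1}(\mathcal K^n)\le12A_n^{1/V}k^{1/2-1/V}$, which is (a) with $\alpha=1/V-1/2$. □

When the design is observed, $J(\mathcal K^n;n^{-1/2})$ is a statistic. So (10) gives a non-asymptotic confidence ball around any maximizer of $M^n$.

For a deterministic class with entropy exponent $V$, Theorem 5.1 of Nishiyama (1997) gives the faster rate $n^{-1/(2+V)}$, for every $V<2$. Section 4.3 shows that, for maximum likelihood under adaptive design, neither the rate in (b) nor the restriction $V<2/3$ can be improved. We make no claim about other estimators.

## 4 Examples: sharpness of the bounds

### 4.1 Bisection design

The first example is a weighted form of the binary search which shows that thresholds cannot be learned online; see Littlestone (1988) and Rakhlin, Sridharan and Tewari (2015).

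Let $a_k>0$, $k\ge1$, satisfy $\sum_ka_k^2\le1$. Put
$$t_k=\sum_{i\le k}a_i^2,\qquad v_k=\sum_{i>k}a_i^2,\qquad g_k=\frac{W_{t_k}-W_{t_{k-1}}}{a_k}.$$
The $g_k$ are independent standard normal variables. Define
$$u_m=\sum_{k\le m}2^{-k}\mathbf 1\{g_k>0\},\qquad z_k=u_{k-1}+2^{-k},$$
with $t_0=u_0=0$. For a bounded function $\theta$ on $[0,1]$, the process
$$h_t^\theta=\sum_{k\ge1}\theta(z_k)\mathbf 1_{(t_{k-1},t_k]}(t)\tag{11}$$
is predictable. Let $\Psi$ be the set of dyadic rationals in $[0,1]$. For $\psi\in\Psi$, let $X^\psi=\int h^\theta dW$ with $\theta=\mathbf 1_{[0,\psi]}$.

**Lemma 4.1** *For all $m,k\ge1$,*
$$X_1^{u_m}=X_{t_m}^{u_m}=\sum_{i\le m}a_ig_i^+,\qquad N\big(K_1;\sqrt{v_k/k}\big)\le2k .$$
*In particular, if $\sum_ka_k=\infty$, then $\sup_\psi X_1^\psi=\infty$ almost surely.*

*Proof.* If $i\le m$ and $g_i>0$, then $z_i=u_i\le u_m$. If $i\le m$ and $g_i\le0$, then $u_m<u_{i-1}+2^{-i}=z_i$. If $i>m$, then $z_i>u_m$. Thus
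$$z_i\le u_m\iff i\le m\text{ and }g_i>0,\tag{12}$$
which proves the identity.

The points $z_1,\dots,z_k$ divide $[0,1]$ into $k+1$ intervals on which the functions $\psi\mapsto\mathbf 1\{z_i\le\psi\}$, $i\le k$, are constant. The function $\mu(\psi)=\sum_{i>k}a_i^2\mathbf 1\{z_i\le\psi\}$ is increasing with values in $[0,v_k]$. So $[0,1]$ can also be divided into at most $k$ intervals on which $\mu$ varies by at most $v_k/k$. The common refinement has at most $2k$ intervals, and on each of them $\rho_1(\psi,\phi)^2=|\mu(\psi)-\mu(\phi)|\le v_k/k$.

The last assertion follows because $\sum_ka_k(g_k^+-Eg_k^+)$ converges almost surely. □

Take $a_k=\frac12k^{-\alpha}$ with $\alpha\ge1$. Then $v_k/k\le k^{-2\alpha}$. Realize $K_1$ as the set of integrands in $L^2[0,1]$. For every path, every $k$ and every $\varepsilon\in(0,1]$, we obtain
$$\begin{gathered}N(K_1;\varepsilon)\le4\varepsilon^{-1/\alpha},\qquad d_k(K_1)\le4^\alpha(k+1)^{-\alpha},\\ \log N(\mathrm{co}(K_1\cup-K_1);\varepsilon)\le C_\alpha\varepsilon^{-2/(2\alpha+1)}.\end{gathered}\tag{13}$$
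The last bound uses Theorem 2.6.9 of Van der Vaart and Wellner (1996). That theorem states that if a class of functions bounded by one has $L^2$-covering numbers at most $A\varepsilon^{-q}$, $0<\varepsilon<1$, under a probability measure, then its convex hull has entropy at most $C(A,q)\varepsilon^{-2q/(q+2)}$.

The case $\alpha=1$ of (13), together with Lemma 4.1, proves Theorem 1.1 (iii). The next proposition refines it. Part (i) shows that none of the three functionals in Theorem 1.1 can be replaced by one of smaller order.

**Proposition 4.2** (i) *Let $0\le w_k\to0$, and let $\varphi\ge0$ be increasing with $\varphi(y)=o(y)$ as $y\to\infty$. For $a_k=1/(2k)$ we have $E\sup_\psi X_{t_m}^\psi\ge c\log m$ and $d_0(K_{t_m})\le1$. Nevertheless, each of*
$$\sum_kw_kd_k(K_{t_m}),\qquad\int_0^1\varphi\big(N(K_{t_m};\varepsilon)\big)d\varepsilon,\qquad\int_0^1\varphi\big(\{\log N(\mathrm{co}\,K_{t_m};\varepsilon)\}^{3/2}\big)d\varepsilon$$
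*is $o(\log m)$, uniformly over paths.*

(ii) *Let $b_k>0$, $k\ge0$, and suppose that $(k+1)^\beta b_k$ is non-increasing for some $\beta>1/2$. Then $\sum_kb_k<\infty$ is necessary and sufficient for the following property: every family with $d_k(K_1)\le b_k$ almost surely for all $k$ satisfies $\sup_\psi|X_1^\psi|<\infty$ almost surely.*

*Proof.* (i) The lower bound follows from Lemma 4.1. The set $K_{t_m}$ is a projection of $K_1$, so it satisfies (13) with $\alpha=1$. It has at most $m+1$ points and lies in the unit ball of an $m$-dimensional space. Thus we also have
$$d_m(K_{t_m})=0,\qquad N(K_{t_m};\varepsilon)\le m+1,\qquad\log N(\mathrm{co}\,K_{t_m};\varepsilon)\le m\log(3/\varepsilon).$$
Splitting the integrals at $\varepsilon=m^{-2}$ shows that all three quantities are $O(\log m)$ when $w_k=1$ and $\varphi(y)=y$. For every $\delta>0$, we have $w_k\le\delta$ eventually and $\varphi(y)\le\delta y+C_\delta$. This proves the assertion.

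(ii) Sufficiency is Corollary 2.7. Suppose that $\sum_kb_k=\infty$, and take $a_k=cb_{3k}$. By monotonicity, $\sum_ka_k=\infty$. For $i\ge k$ we have $a_i\le a_k(2k/i)^\beta$, so $v_k\le4^\beta ka_k^2/(2\beta-1)$. For small $c$ it follows that $\sum_ka_k^2\le1\wedge b_1^2$, and that
$$d_{2k}(K_1)\le\sqrt{v_k/k}\le b_{3k}\le b_{2k+1}\qquad\forall k\ge1 .$$
Hence $d_k(K_1)\le b_k$ for all $k\ge0$. The family is unbounded by Lemma 4.1. □

### 4.2 Brackets of finite rank

A Gaussian family of rank $d$ with variances at most one has expected supremum at most $\sqrt d$. When only the realized bracket is known to have rank at most $d$, a logarithm appears. In particular, the logarithm in Definition 2.2 cannot be removed.

The example repeats a two-dimensional block in which a self-normalized martingale grows linearly. Such growth in dimension two was shown by Chen, Qian, Rakhlin and Zhivotovskiy (2026).

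**Proposition 4.3** *Consider all families and finite stopping times such that, almost surely, $K_\tau$ lies in the unit ball and spans a space of dimension at most $d$. The supremum of $E\sup_\psi|X_\tau^\psi|$ over them lies between two universal positive multiples of $\sqrt{d\log(ed)}$.*

*Proof.* For $r\le1$ we have $\Gamma(K_\tau)\le r^{-1}+dr\log(e/r)$. Take $r=\{d\log(ed)\}^{-1/2}$ and apply Corollary 2.7 to get the upper bound.

For the lower bound, a single Wiener process suffices when $d<32$. Otherwise put $q=\lfloor d/2\rfloor$ and $m=\lfloor\log_{16}q\rfloor$. Divide $[0,qm]$ into unit intervals, labelled lexicographically by $(j,i)$ with $j\le q$ and $i\le m$. Let $g_{ji}$ be the increment of $W$ on the interval $(j,i)$, and let $\xi_{ji}$ be its sign.

Take $\Psi=\{-1,1\}^{q\times m}$. Let $\chi_j(\psi)$ be the indicator that the first $j-1$ rows of $\psi$ agree with those of $\xi$. Let $X^\psi$ be the integral against $W$ of the predictable process whose value on the interval $(j,i)$ is
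$$h_{ji}^\psi=\chi_j(\psi)\,4^i\Big(\sum_{l\le m}4^{-l}\psi_{jl}-\sum_{l<i}4^{-l}\xi_{jl}\Big).$$
For fixed $j$, the functions $\psi\mapsto h_{ji}^\psi$ lie in the span of $\chi_j(\psi)$ and $\chi_j(\psi)\sum_l4^{-l}\psi_{jl}$. So the bracket has rank at most $2q\le d$.

If $\psi$ agrees with $\xi$ through row $j$, then $\xi_{ji}h_{ji}^\psi\in[2/3,4/3]$. In the first row where they disagree, $|h_{ji}^\psi|\le\frac23 4^i$. In later rows $h_{ji}^\psi=0$. Hence
$$\langle X^\psi\rangle_{qm}\le\tfrac{16}9qm+16^m\le3qm\qquad\forall\psi\in\Psi.$$
The choice $\psi=\xi$ gives $\sup_\psi X_{qm}^\psi\ge\frac23\sum_{j,i}|g_{ji}|$. After division by $\sqrt{3qm}$, the family is admissible and has expected supremum at least $c\sqrt{qm}$. □

### 4.3 Maximum likelihood under bisection

Let $\Theta$ consist of the finite sums $\sum_ic_i\mathbf 1_{[0,\psi_i]}$ with dyadic $\psi_i\in[0,1]$, rational $c_i$ and $\sum_i|c_i|\le1$. Use the design (11) with $a_k=\frac12k^{-\alpha}$, where the signs defining $z_k$ are now those of the increments of $Y^n$. Let $\theta_0=0$. Then $Y^n=n^{-1/2}W$, so the design is exactly that of Section 4.1.

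Since $\mathcal K^n\subset\mathrm{co}(K_1\cup-K_1)$, the bounds in (a) and (b) of Theorem 3.1 hold by (13), with constant $A_n$ and $V=2/(2\alpha+1)$.

**Proposition 4.4** *If $\alpha=1$, that is $V=2/3$, then $\sup_\theta M^n(\theta)=\infty$ almost surely for every $n$. If $\alpha>1$, put $\delta_n=n^{-(2\alpha-1)/(4\alpha)}=n^{-(1-V)/(2-V)}$. Then there is $c>0$ such that*
$$P\big(\varrho_n(\widehat\theta_n,\theta_0)\ge c\,\delta_n\big)\to1$$
*for any estimators satisfying $M^n(\widehat\theta_n)\ge\sup_\theta M^n(\theta)-o_P(\delta_n^2)$.*

*Proof.* The first assertion follows from Lemma 4.1, because $\|h^\theta\|_{L^2[0,1]}\le1$.

For $\alpha>1$, put $m=\lceil n^{1/(2\alpha)}\rceil$ and $\theta^*=\frac12(\mathbf 1_{[0,u_{2m}]}-\mathbf 1_{[0,u_m]})$. For $k>m$ we have $a_k\le\frac12n^{-1/2}$. By (12),
$$M^n(\theta^*)\ge\sum_{m<k\le2m}\Big(\frac{a_kg_k^+}{2\sqrt n}-\frac{a_k^2}8\Big)\ge\frac1{2\sqrt n}\sum_{m<k\le2m}a_k\Big(g_k^+-\frac18\Big).$$
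Now $Eg_k^+=(2\pi)^{-1/2}>1/8$, and $n^{-1/2}m^{1-\alpha}$ is of order $\delta_n^2$. By Chebyshev's inequality there is $c_1>0$ such that $M^n(\widehat\theta_n)\ge c_1\delta_n^2$ with probability tending to one.

On the other hand, fix $\eta>0$ and apply Theorem 2.3 and (2) with $r=\eta n^{-1/2}$ and $x=n\delta_n^2\to\infty$. With probability tending to one, every $\theta\in\Theta$ satisfies
$$M^n(\theta)\le n^{-1/2}\,h^\theta\bullet W\le\frac{\varrho_n(\theta,\theta_0)^2}{2\eta}+(C\eta^{1-1/\alpha}+\eta)\,\delta_n^2,$$
where $C$ depends only on $\alpha$. Choose $\eta$ so that $C\eta^{1-1/\alpha}+\eta\le c_1/2$. On the intersection of the two events, $\varrho_n(\widehat\theta_n,\theta_0)^2\ge c_1\eta\,\delta_n^2$. □

## Appendix: Proof of Lemma 2.6

For $j\ge0$, put $b_j=d_{2^j-1}(K)$, and choose a subspace $L_j$ of dimension at most $2^j-1$ attaining this width. Let $P_j$ be the orthogonal projection on $L_0+\dots+L_j$, and put $\Pi_j=P_{j+1}-P_j$. The $\Pi_j$ are mutually orthogonal projections, and $\Pi_j$ has rank at most $2^{j+1}$. Every $z\in K$ satisfies $z=\sum_j\Pi_jz$ and $\|\Pi_jz\|\le b_j$. All sums over $j$ below are restricted to the finitely many indices with $b_j>0$.

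If $w_j>0$ and $\sum_jw_j\le1$, the Cauchy–Schwarz inequality gives $zz'\preceq\sum_jw_j^{-1}b_j^2\Pi_j$ for all $z\in K$. Thus
$$H(K;s)\le\sum_j2^{j+1}\log\Big(1+\frac{b_j^2}{w_js^2}\Big).$$
Given $s$, let $q=\min\{j:b_j\le s\}$ and $R(s)=\sum_{j\ge q}2^{j/2}b_j$. Choose
$$w_j=2^{j-q-1}\quad(j<q),\qquad w_j=\frac{2^{j/2}b_j}{2R(s)}\quad(j\ge q).$$
For $j\ge q$, use $\log(1+y)\le y$. For $j<q$, the logarithm is at most $(q+2-j)\log2+2\log(b_j/s)$, and $\sum_{j<q}2^{j+1}(q+2-j)\le16\sum_{j<q}2^j$. We obtain
$$H(K;s)\le12\sum_{j:\,b_j>s}2^j\log\frac{eb_j}s+\frac{4R(s)^2}{s^2}.\tag{14}$$

For the first term, $\int_0^{r\wedge b}\log(eb/s)\,ds\le2\ell_r(b)$. For the second,
$$\begin{aligned}\int_0^r\frac{R(s)^2}{s^2}\,ds&\le2\sum_{i\le j}2^{(i+j)/2}b_ib_j\int_0^r\frac{\mathbf 1\{b_i\le s\}}{s^2}\,ds\\&\le2\sum_{j:\,b_j\le r}2^{j/2}b_j\sum_{i\le j}2^{i/2}\ \le\ 7\sum_j2^j\ell_r(b_j).\end{aligned}$$
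Hence (14) gives $\int_0^rH(K;s)\,ds\le52\sum_j2^j\ell_r(b_j)$. Since the widths are non-increasing,
$$\sum_j2^j\ell_r(b_j)\le\ell_r(d_0(K))+2\sum_{j\ge1}\ \sum_{2^{j-1}\le k<2^j}\ell_r(d_k(K))\le2J(K;r).\qquad\square$$
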